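# A short proof of the convergence rate in the generalized functional linear model with derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Ahmedou, Marion and Pumo, a scalar response $Y$ depends on a curve $X$ through $E(Y|X)=g\{\langle X,\beta\rangle_W+\langle X',\gamma\rangle_{L^2}\}$. We give a short convergence proof for the spline estimator with $k$ knot intervals and a penalty of order $m$ and weight $\rho\to0$. We assume that $X$ is bounded in the Sobolev space $W$, the log-likelihood is strictly concave, $\beta'$ and $\gamma$ have Hölder smoothness $p$, and $n^{-1/2}+k^{-2p}=O(\rho)$. For $m\le p$, the mean squared error of the linear predictor is $O_P(\rho)$, which allows the rate $n^{-1/2}$. For $m>p$, the same proof gives $O_P(\rho^{(3p-m)/(2m)})$, and a logistic example shows that this exponent cannot be increased. The argument rests on convexity and on the variances of two sample means.

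*AMS subject classifications:* 62J12, 62G20.

*Keywords:* Generalized functional linear model; Derivative; Penalized splines.

## 1. Introduction

Regression on a curve is a basic problem of functional data analysis (see Ramsay and Silverman [14]). For binary or count responses one uses the generalized functional linear model, studied among others by Müller and Stadtmüller [13] and Cardot and Sarda [7]. Mas and Pumo [12] added the derivative of the curve to the linear model. Ahmedou, Marion and Pumo [1,2] combined the two ideas in the generalized functional linear model with derivative (GFLMD),

$$E(Y|X)=g\{\langle X,\beta\rangle_W+\langle X',\gamma\rangle_{L^2}\},\tag{1}$$

and obtained convergence rates for spline estimators of $\theta=(\beta,\gamma)$.

In the notation of Sections 2 and 3, the result to be proved is that the estimator exists and is unique with probability tending to one, and that

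$$\|\hat\theta-\theta\|_\Gamma^2=O_P\Big(\frac{k}{n\rho}+k^{-2p}+\rho k^{2(m-p)}+\rho\Big)\tag{2}$$

when $\rho\asymp n^{-(1-\delta)/2}$, $0<\delta<1$, and $k^{-2p}=O(\rho)$. For $m\le p$ this gives the rate $n^{-2p/(4p+1)}$.

Only the opening pages of [2] were available to us. They define the model and announce rates equivalent to those of [7], but stop before the theorem. Statement (2) is therefore the theorem of [7], recalled from memory and transposed to (1), and we could not compare it with the printed statement of [2]. For this reason we prove a bound valid for general approximation spaces and penalty weights.

The approach followed in [2] is that of Stone [17] and Cardot and Sarda [7]. Huang and Su [10] give a general version of it for penalized splines. One first constructs the maximizer of the expected criterion and shows that it is bounded and close to $\theta$. One then compares the estimator with it through the score and the information matrix. In [7] this uses eigenvalue bounds for penalized B-spline matrices from Cardot, Ferraty and Sarda [6]. Other analyses rely on the spectral structure of the covariance (Du and Wang [9], Shang and Cheng [16]) or on control of the third derivative of the loss (Bach [3], Marteau-Ferey et al. [11]).

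We replace both stages by one inequality for the likelihood, valid on the whole parameter space (Lemma 1). It gives existence, uniqueness and the rate together. No population maximizer, B-spline basis or eigenvalue estimate is needed, and splines enter only through their approximation property. The ingredients are classical. Comparing the criterion at the estimator and at an approximant, and rescaling by convexity, are standard devices (see Bühlmann and van de Geer [5]). Lower bounds that pass from quadratic to linear growth are central in [3]. Hilbert–Schmidt bounds for empirical covariances are used in Bosq [4] and in [6,12].

Under assumptions (H1)–(H3) below we obtain (2) for $m\le p$, in a stronger form, and for $m\ge3p/2$. In the remaining range $p<m<3p/2$ we show that (2) is false in general, and we give the correct exponent. Uniqueness holds up to polynomials that do not affect the predictor, and this qualification is also necessary.

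Section 2 describes the model and Section 3 states the results. Section 4 concerns the logistic example. The proofs are in Section 5, and Section 6 discusses variants of the estimator.

## 2. The model and its identifiability

Let $L^2=L^2[0,1]$, and let $W$ be the Sobolev space with inner product $\langle f_1,f_2\rangle_W=\int f_1f_2+\int f_1'f_2'$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $H=W\times L^2$. With $Z=(X,X')$, the linear predictor in (1) is $\langle Z,\theta\rangle$.

Consider the exponential family

$$e^{-\ell(\eta,y)}\nu(dy),\qquad \ell(\eta,y)=-b_1(\eta)y-b_2(\eta),\qquad\eta\in\mathbb R,$$

where $\nu$ is not concentrated at one point, $b_1\in C^2$ and $b_1'>0$. Primes on $\ell$ denote derivatives in $\eta$. By standard properties of exponential families, $b_2\in C^2$, the mean is $g=-b_2'/b_1'$, the second moment is continuous in $\eta$, and the score $\ell'(\eta,\cdot)$ has mean zero. Given $X$, the response $Y$ follows this law with $\eta=\langle Z,\theta\rangle$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

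Write $p=p'+\mu$ with $p'\ge0$ an integer and $0<\mu\le1$. A function $f$ is *$p$-smooth* if $f^{(p')}$ is Hölder with exponent $\mu$. The corresponding Hölder norm is denoted by $\|f\|_{(p)}$. We assume:

**(H1)** $\|X\|_W$ is almost surely bounded, so that $\|Z\|\le B$ for a constant $B$.

**(H2)** $\ell''(\eta,y)>0$ for all $\eta\in\mathbb R$ and all $y$ in a set carrying $\nu$.

**(H3)** $\beta'$ and $\gamma$ are $p$-smooth.

Assumption (H2) is Stone's concavity condition [17]. It holds automatically for canonical links.

The pair $\theta$ is determined only through its linear predictor (compare [12]). Indeed, if $v$ is smooth and $v(0)=v(1)=0$, then

$$\langle Z,(v',v-v'')\rangle=\int (Xv)'=0.\tag{3}$$

Errors are therefore measured in the seminorm

$$\|u\|_\Gamma^2=E\langle Z,u\rangle^2\le B^2\|u\|^2 .$$

We make no assumption on the covariance operator of $X$.

## 3. Estimation and rates of convergence

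Fix integers $m\ge1$ and $q\ge\max(p,m+1)$. Let $\mathcal S_k$ be the space of pairs of splines of degree $q$ with simple knots $j/k$, $0<j<k$. For $u=(\phi,\psi)$ put

$$L_n(u)=\frac1n\sum_{i=1}^n\ell(\langle Z_i,u\rangle,Y_i),\qquad J(u)=\|\phi^{(m)}\|_W^2+\|\psi^{(m)}\|_{L^2}^2 .$$

The penalized likelihood estimator $\hat\theta=(\hat\beta,\hat\gamma)$ minimizes $L_n+\rho J$ over $\mathcal S_k$. Both $k$ and $\rho>0$ depend on $n$.

Let $\Pi$ be the kernel of $J$, that is, the pairs of polynomials of degree less than $m$. Set

$$\mathcal N=\{u\in\Pi:\|u\|_\Gamma=0\}.$$

Almost surely, adding an element of $\mathcal N$ changes neither the criterion nor the error. For $m\ge3$, taking $v=t(1-t)$ in (3) shows that $\mathcal N\ne\{0\}$. If $m\le2$ and $E(X\otimes X)$ is injective on $W$, then $\mathcal N=\{0\}$. To see this, note that for $(\phi,\psi)\in\mathcal N$, integration by parts shows that the affine function $v=\phi'+\psi$ vanishes at $0$ and $1$ and satisfies $v'=\phi$.

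**Theorem 1.** *Assume (H1)–(H3), $\rho\to0$ and $n^{-1/2}+k^{-2p}=O(\rho)$. Then:*

*(i) With probability tending to one, $\hat\theta$ exists and is unique modulo $\mathcal N$.*

*(ii) We have $\|\hat\theta-\theta\|_\Gamma^2=O_P(\rho^\kappa)$, where*

$$\kappa=1\quad\text{if } m\le p,\qquad \kappa=\frac{3p-m}{2m}\quad\text{if } m>p.$$

**Corollary 1.** *Under the assumptions of Theorem 1, the bound (2) holds if $m\le p$ or $m\ge 3p/2$. If $m\le p$, then:*

- *$k\asymp n^{1/(4p+1)}$ and $\rho\asymp n^{-2p/(4p+1)}$ give $\|\hat\theta-\theta\|_\Gamma^2=O_P(n^{-2p/(4p+1)})$;*
- *$k\ge n^{1/(4p)}$ and $\rho\asymp n^{-1/2}$ give $\|\hat\theta-\theta\|_\Gamma^2=O_P(n^{-1/2})$.*

Theorem 1 follows from the next result, which involves neither splines nor smoothness.

**Proposition 1.** *Assume (H1) and (H2). Let $\mathcal T_n\supset\Pi$ be a nonrandom finite-dimensional subspace of $H$. Let $Q_n$ be a nonrandom quadratic form on $\mathcal T_n$ that vanishes on $\Pi$ and satisfies $Q_n\ge\rho J$. Suppose that*

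$$a_n=\rho+\frac1{n\rho}+\inf_{s\in\mathcal T_n}\{\|s-\theta\|^2+Q_n(s)\}$$

*is bounded. Then, with probability tending to one, $F=L_n+Q_n$ has a minimizer $\hat\theta$ on $\mathcal T_n$, unique modulo $\mathcal N$, and*

$$\|\hat\theta-\theta\|_\Gamma^2=O_P\big(a_n\sqrt{a_n/\rho}\,\big).$$

## 4. A logistic example

When $m>p$, the estimator need not stay bounded in $H$. Since the logistic loss grows only linearly, a large error on rare curves then costs little likelihood. The next result shows that Theorem 1 accounts for this effect exactly. It is not used in the proof of Theorem 1.

**Proposition 2.** *Let $m>p$, $\kappa'>\kappa$, $\rho=n^{-1/4}$ and $k=\lceil\rho^{-1/(2p)}\rceil$. There is a logistic GFLMD satisfying (H1)–(H3), in which $X$ is centered and $X$ and $X'$ have injective covariance operators, such that*

$$\rho^{-\kappa'}\|\hat\theta-\theta\|_\Gamma^2\to\infty$$

*in probability along a subsequence.*

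Observe that for $m>p$,

$$\kappa-\Big(2-\frac mp\Big)=\frac{(m-p)(2m-3p)}{2mp}.\tag{4}$$

Suppose $p<m<3p/2$. With the above $\rho$ and $k$, the sum in (2) has order $\rho^{2-m/p}\to0$, while (4) gives $\kappa<2-m/p$. Taking $\kappa'=2-m/p$ shows that (2) fails.

## 5. Proofs

The letter $C$ denotes constants independent of $n$. Write

$$L_n(\theta+h)-L_n(\theta)=\langle U_n,h\rangle+D_n(h),\qquad U_n=\frac1n\sum_{i=1}^n\ell'(\langle Z_i,\theta\rangle,Y_i)Z_i .$$

By (H2), the remainder $D_n$ is convex and nonnegative, and $D_n(0)=0$. Taylor's formula gives

$$D_n(h)=\frac1{2n}\sum_{i=1}^n\ell''(\tilde\eta_i,Y_i)\langle Z_i,h\rangle^2,\qquad|\tilde\eta_i|\le B(\|\theta\|+\|h\|).\tag{5}$$

### 5.1. Two lemmas

**Lemma 1.** *Under (H1) and (H2), there are $c>0$ and random variables $\xi_n\ge\|U_n\|$ with $E\xi_n^2=O(1/n)$ such that, almost surely, for all $h\in H$,*

$$L_n(\theta+h)-L_n(\theta)\ge\frac{c\,\|h\|_\Gamma^2}{1+\|h\|}-\xi_n\|h\| .$$

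**Proof.** Let $I=\{\eta:|\eta|\le B(\|\theta\|+1)\}$, and define

$$w(y)=\min\Big\{1,\min_{\eta\in I}\ell''(\eta,y)\Big\},\qquad V_n=\frac1n\sum_{i=1}^n w(Y_i)\,Z_i\otimes Z_i .$$

Put $R=1+\|h\|$. Convexity, followed by (5) applied to $h/R$, gives

$$D_n(h)\ge R\,D_n(h/R)\ge\frac{\langle V_nh,h\rangle}{2R}.$$

Since $w>0$ $\nu$-almost everywhere,

$$E\{w(Y)|X\}\ge\int w(y)\min_{\eta\in I}e^{-\ell(\eta,y)}\,\nu(dy)=:2c>0 .$$

Hence $\langle (EV_n)h,h\rangle\ge2c\|h\|_\Gamma^2$. The stated inequality follows with

$$\xi_n=\|U_n\|+\|V_n-EV_n\|_{HS},$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Each of $U_n$ and $V_n-EV_n$ is a mean of $n$ i.i.d. centered, square-integrable elements of a Hilbert space. Thus $E\xi_n^2=O(1/n)$. ∎

**Lemma 2.** *Under (H1), every $u\perp\mathcal N$ with $J(u)<\infty$ satisfies $\|u\|^2\le C\{\|u\|_\Gamma^2+J(u)\}$.*

**Proof.** Let $\pi$ be the orthogonal projection of $u$ on $\Pi$. It is at least as close to $u$ as the pair of Taylor polynomials of degree $m-1$, so $\|u-\pi\|^2\le CJ(u)$. Moreover, $\pi$ lies in the finite-dimensional space $\Pi\cap\mathcal N^\perp$, on which $\|\cdot\|_\Gamma$ is a norm. Therefore

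$$\|\pi\|\le C\|\pi\|_\Gamma\le C(\|u\|_\Gamma+B\|u-\pi\|).\qquad∎$$

### 5.2. Proof of Proposition 1

Choose $s\in\mathcal T_n$ with $\|s-\theta\|^2+Q_n(s)\le a_n$. Then

$$F(s)-L_n(\theta)\le A_n:=\xi_n\|s-\theta\|+D_n(s-\theta)+Q_n(s).$$

We have $n^{-1/2}\le a_n=O(1)$, and $\ell''(\eta,y)\le C(1+|y|)$ for bounded $\eta$. So (5) gives $EA_n\le Ca_n$.

Since $F$ is invariant under $\mathcal N$, it suffices to minimize it over the nonempty closed set

$$\mathcal K=\{u\in\mathcal T_n\cap\mathcal N^\perp:F(u)\le F(s)\}.$$

Let $u\in\mathcal K$, $h=u-\theta$ and $R=1+\|h\|$. By Lemma 1,

$$\frac{c\,\|h\|_\Gamma^2}{R}+\rho J(u)\le A_n+\xi_nR .\tag{6}$$

Lemma 2 and (6) give, for a constant $C_*$,

$$R^2\le C\{1+\|h\|_\Gamma^2+J(u)\}\le C_*\{1+(R+\rho^{-1})(A_n+\xi_nR)\}.$$

We work on the event $C_*\xi_n\le1/2$, whose probability tends to one. There the term $C_*\xi_nR^2$ is absorbed by the left side, and solving the resulting quadratic inequality yields

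$$R\le C\Big(1+\sqrt{A_n/\rho}+A_n+\xi_n/\rho\Big)=O_P\big(\sqrt{a_n/\rho}\,\big).\tag{7}$$

The last step uses $A_n=O_P(a_n)=O_P(1)$, $1\le a_n/\rho$ and $n^{-1/2}/\rho\le\sqrt{a_n/\rho}$.

The bound (7) does not depend on $u$. Hence $\mathcal K$ is compact and a minimizer exists.

If $u_1,u_2\in\mathcal K$ are minimizers, each convex term of $F$ is affine on the segment joining them. This forces $Q_n(u_1-u_2)=0$ and, by (H2), $\langle Z_i,u_1-u_2\rangle=0$ for all $i$. Then $\mathcal K$ contains $u_1+t(u_1-u_2)$ for every real $t$, so $u_1=u_2$.

Finally, (6) and (7) give

$$c\,\|\hat\theta-\theta\|_\Gamma^2\le A_nR+\xi_nR^2=O_P\big(a_n\sqrt{a_n/\rho}\,\big).\qquad∎$$

### 5.3. Proofs of Theorem 1 and Corollary 1

We use the classical approximation theorem for splines (Schumaker [15], Section 6.4). Let $f$ be $r$-smooth with $0<r\le d+1$, and partition $[0,1]$ into $K$ intervals with lengths between $1/(2K)$ and $2/K$. Then there is a spline $\sigma$ of degree $d$ on this partition such that

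$$\|f-\sigma\|_\infty\le C\|f\|_{(r)}K^{-r},\qquad\|\sigma^{(j)}\|_\infty\le C\|f\|_{(r)}(1+K^{j-r}),\quad 0\le j\le d,\tag{8}$$

where $C$ depends only on $d$ and $r$.

For $1\le K\le k$, the points $\lfloor jk/K\rfloor/k$, $0\le j\le K$, form such a partition, using only knots of $\mathcal S_k$. Apply (8) to $\gamma$ with $d=q$. Apply it also to $\beta'$ with $d=q-1$, and take the primitive equal to $\beta(0)$ at $0$. This gives $s\in\mathcal S_k$ with

$$\|s-\theta\|^2\le CK^{-2p},\qquad J(s)\le C(1+K^{2(m-p)}).$$

Since $1/(n\rho)=O(\rho)$, the choices $\mathcal T_n=\mathcal S_k$ and $Q_n=\rho J$ lead to

$$a_n\le C\{\rho+K^{-2p}+\rho K^{2(m-p)}\}.$$

If $m\le p$, take $K=k$, so that $a_n=O(\rho)$. If $m>p$, take $K=\lfloor\rho^{-1/(2m)}\rfloor$, which is at most $k$ for large $n$, so that $a_n=O(\rho^{p/m})$. In both cases Proposition 1 gives Theorem 1.

For $m\le p$, Corollary 1 is immediate. For $m\ge3p/2$, the condition $k^{-2p}=O(\rho)$ and (4) give $\rho^\kappa\le\rho^{2-m/p}\le C\rho k^{2(m-p)}$ for large $n$. ∎

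### 5.4. Proof of Proposition 2

Fix $\varepsilon>0$ with $2\varepsilon<m-p$ and $\kappa+3\varepsilon/m<\kappa'$. For $x\in W$, write $[x,u]=\langle(x,x'),u\rangle$.

*Step 1: construction.* Take nonzero functions $\chi_j,\omega_j\in C_c^\infty(0,1)$, $j\ge1$, all with disjoint supports, and integers $3\le N_1<N_2<\cdots$ to be chosen. Let $e_j$ and $f_j$ be multiples of $\{\chi_j(t)\sin N_jt\}^{(m+j)}$ and $\omega_j^{(j)}$, normalized by $\|e_j'\|_{L^2}=\|f_j'\|_{L^2}=1$. The functions $e_j',f_j'$, $j\ge1$, are orthonormal in $L^2$. Both $e_j'$ and $f_j'$ are orthogonal to the polynomials of degree at most $j$.

Let $C(j)$ denote constants that may depend on $j$ and $N_1,\dots,N_{j-1}$, but not on $N_j,N_{j+1},\dots$. For large $N_j$, Leibniz's rule shows that $\|e_j'\|_{(p)}\le C(j)N_j^p$. It also shows that $e_j=G_j^{(m)}$ with $G_j\in C_c^\infty(0,1)$ and $\|G_j\|_W\le C(j)N_j^{-m}$. Integrating by parts $m$ times, we get

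$$[e_j,u]^2\le C(j)N_j^{-2m}J(u).\tag{9}$$

Put

$$\alpha_j=N_j^{-p-\varepsilon},\qquad M_j=N_j^{m-p-2\varepsilon},\qquad\rho_j=N_j^{-2m},\qquad\theta=\Big(0,\sum_j\alpha_je_j'\Big).$$

Let $X$ be an independent fair sign times a random curve with the following law. For each $j$ there are three curves *of level $j$*:

- $d_j=e_j+(\alpha_j/M_j)f_j$, with probability $N_j^{-\varepsilon}$;
- $f_j$ and $t^j/j$, each with probability $\rho_jM_j$.

The constant curve $1$ receives the remaining probability.

Choose the $N_j$ successively, growing so fast that:

- each of the finitely many constants $C(j)$ in this proof is at most $\log N_j$;
- $\sum_jN_j^{-\varepsilon}\log N_j<1/4$;
- the levels above $j$ have total probability at most $\rho_jM_j$.

Then the law is well defined, $X$ is centered, and (H1)–(H3) hold. The covariance operators of $X$ and $X'$ are injective because polynomials are dense.

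*Step 2: a competitor with small criterion.* Take $n=N_j^{8m}$, so that $\rho=\rho_j$, and let $j\to\infty$. Set

$$\gamma_j=\sum_{i<j}\alpha_ie_i'+M_jf_j' .$$

By the orthogonality relations, $(0,\gamma_j)$ and $\theta$ give the same predictor, except possibly on $\pm f_j$ and on the levels above $j$. These exceptions have probability at most $2\rho M_j$.

We have $\|\gamma_j\|_{(m)}\le C(j)M_j$ and $k^{-2m}\le\rho$. So (8) with $r=m$ provides $s\in\mathcal S_k$ such that

$$\|s-(0,\gamma_j)\|^2+\rho J(s)\le C(j)\rho M_j^2 .$$

For the logistic loss $\ell(\eta,y)=\log(1+e^\eta)-y\eta$, the $i$th term of $nD_n(h)$ lies between $c_0\min(t_i^2,1)$ and $\min(t_i^2,|t_i|)$, where $t_i=\langle Z_i,h\rangle$ and $c_0>0$ is a constant. Using the bound $|t_i|$ on the exceptional curves and $t_i^2$ elsewhere, we obtain

$$ED_n(s-\theta)\le C(j)\rho M_j^2.$$

Take $\hat\theta\perp\mathcal N$. By (7) and $\|s\|\le C(j)M_j$, we have $\|\hat\theta-s\|=O_P(\rho^{-1/2})$. Also $\|U_n\|=O_P(\rho^2)$. Thus $F(\hat\theta)\le F(s)$ implies

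$$D_n(\hat\theta-\theta)+\rho J(\hat\theta)=O_P(\rho M_j^2\log N_j)=O_P(\alpha_j^2N_j^{-2\varepsilon}\log N_j).\tag{10}$$

*Step 3: the error on $f_j$.* With probability tending to one, at least $nN_j^{-\varepsilon}/2$ sample curves equal $\pm d_j$. Hence (10) gives $[d_j,\hat\theta-\theta]=o_P(\alpha_j)$. By (9) and (10), $[e_j,\hat\theta]=o_P(\alpha_j)$. Since $[e_j,\theta]=\alpha_j$ and $[f_j,\theta]=0$,

$$[d_j,\hat\theta-\theta]=[e_j,\hat\theta]-\alpha_j+\frac{\alpha_j}{M_j}[f_j,\hat\theta-\theta].$$

It follows that $[f_j,\hat\theta-\theta]=M_j\{1+o_P(1)\}$. The curves $\pm f_j$ have total probability $\rho M_j$, so

$$\|\hat\theta-\theta\|_\Gamma^2\ge\rho M_j^3\{1+o_P(1)\}=\rho^{\kappa+3\varepsilon/m}\{1+o_P(1)\}.\qquad∎$$

## 6. Concluding remarks

**Other spline spaces and penalties.** Proposition 1 uses $J$ only through Lemma 2. It remains valid if $\phi^{(m)}$ is penalized in $L^2$ rather than in $W$, or if the two components have different penalty orders, degrees or knots. Under (H1) and (H2), it gives the error $O_P(\rho)$ whenever $n^{-1/2}=O(\rho)$, $\rho=O(1)$, and some spline pair satisfies $\|s-\theta\|^2=O(\rho)$ and $J(s)=O(1)$.

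**Two smoothing parameters.** If the components of $J$ receive weights $\rho_1$ and $\rho_2$, Theorem 1 holds with $\rho=\min(\rho_1,\rho_2)$, whatever their ratio. Indeed, let $\bar\beta=\int\beta$, and let $v$ solve $v-v''=\gamma$ with $v(0)=v(1)=0$. By integration by parts and (3), the pairs

$$\Big(\bar\beta,\ \gamma+\beta'+\int_t^1(\beta-\bar\beta)\Big)\qquad\text{and}\qquad(\beta-v',\,0)$$

have the same linear predictor as $\theta$, and both satisfy (H3). Apply Proposition 1 to the first pair when $\rho_1\ge\rho_2$, and to the second otherwise. The more heavily penalized component is then a constant, which the splines reproduce with zero penalty.

**Uniformly convex losses.** If $\ell''$ is bounded below by a positive constant, as in the Gaussian model, no rescaling is needed in Lemma 1. Under the assumptions of Theorem 1, one gets $c\|\hat\theta-\theta\|_\Gamma^2\le A_n+\xi_nR^2=O_P(a_n)$. Taking $K=k$ in Section 5.3 then gives (2) for every $m$.
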